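# A sharp limit to short-term memory in excitatory networks with symmetric, short-range synapses

Claude

*Autonomous unpublished manuscript*

Cluster Reverberation lets noisy neurons with fixed excitatory synapses hold one bit per cluster for a limited time. We ask how far this can be improved when $N$ binary neurons occupy a lattice of dimension $d\ge2$, the temperature is fixed, and the synapses are excitatory, symmetric, and of bounded strength and range. For large times $\tau$, up to $\exp(cN^{1-1/d})$, the most information such a network can retain is of order

$$\frac{N}{(\ln\tau)^{1/(d-1)}\,\ln\ln\tau}.$$

The upper bound holds for every wiring and every encoding. It is attained, with suitably encoded patterns, by a network designed for the time $\tau$ whose synapses are all identical. This improves on one bit per isolated box by a factor of order $\ln\tau/\ln\ln\tau$. In particular, a short-range ferromagnet of side $L$ can hold order $L^{d-1}/\ln L$ bits for a time $\exp(cL^{d-1})$, and no more.

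## 1. One bit per cluster, or many?

Neurons that excite one another tend to stay in whichever collective state they are placed in. Johnson (2011) proposed this effect, under the name of Cluster Reverberation, as a mechanism for short-term memory that needs no learning (see also Johnson, Marro and Torres, 2013). All the synapses in his model have the same positive weight, and each module holds one bit. For networks embedded in space, boxes of neighbouring neurons play the part of the modules. Larger boxes last longer but fewer of them fit, so capacity must be traded for time.

Goldfeld, Bresler and Polyanskiy (2018) formulated such a trade-off for the Ising model on the square lattice. At low positive temperature they stored order $\sqrt N$ bits for a time exponential in $1/T$, and left the general problem open. In coding theory, Bravyi, Poulin and Terhal (2010) bounded the capacity of local codes by cutting space into boxes and counting the spins on the walls. Lin, Wills and Hsieh (2023) built local classical codes with order $L^{d-1}$ bits and energy barriers of order $L^{d-1}$. More recently, Yuan (2026) obtained nearly optimal quantum memories at positive temperature for $d\ge3$. These codes rely on multi-spin checks, which Johnson's neurons do not have.

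We show that pairwise excitation comes within a logarithm of the wall count, and that this logarithm cannot be removed. Roughly, an excitatory network must carry each independent bit through space on a strand of its own, and a strand survives over a distance $\ell$ only if its cross-section is of order $\ln\ell$. To our knowledge, neither bound was known.

## 2. Model neurons on a lattice

Place a neuron $s_i=\pm1$ at each of the $N=L^d$ sites of $\{1,\dots,L\}^d$. The neurons are updated in parallel according to

$$P(s_i\to\pm1)=\tfrac12\left[1\pm\tanh(h_i/T)\right],\qquad h_i=\sum_j\omega_{ij}s_j+\theta_i .$$

We call the network *excitatory, of range $R$ and strength $J$*, if

- $\omega_{ij}=\omega_{ji}\ge0$ and $\omega_{ii}=0$;
- $\omega_{ij}=0$ whenever $\|i-j\|_\infty>R$;
- $\sum_j\omega_{ij}+|\theta_i|\le J$ for every $i$.

A stimulus sets the initial state and is then withdrawn. Following Goldfeld *et al.*, we define the capacity at time $\tau$ as the mutual information

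$$I(\tau)=\max I\big(s(0);s(\tau)\big),$$

maximised over distributions of $s(0)$. By Fano's inequality, this limits every method of writing and reading.

**Theorem 1.** *Given $d\ge2$, $R$, $J$ and $T>0$, there are constants $C$ and $\tau_0$ such that every excitatory network of range $R$ and strength $J$ satisfies*

$$I(\tau)\le\frac{C\,N}{(\ln\tau)^{1/(d-1)}\ln\ln\tau}\qquad\text{for }\ \tau_0\le\tau\le\exp(L^{d-1}).$$

**Theorem 2.** *Given $d\ge2$ and $\omega,T>0$, there are constants $R$, $c>0$ and $\tau_0$ with the following property. Whenever $\tau_0\le\tau\le\exp(cL^{d-1})$, some excitatory network of range $R$, with $\omega_{ij}\in\{0,\omega\}$ and $\theta_i=0$, satisfies*

$$I(\tau)\ge\frac{c\,N}{(\ln\tau)^{1/(d-1)}\ln\ln\tau}.$$

*If $T/\omega$ is below an absolute constant, one can take $R=3$, with at most four neighbours per neuron.*

Sections 3 and 4 prove Theorem 1, and Sections 5 and 6 prove Theorem 2. Throughout, $\tau$ is large, and $c$ and $C$ are positive constants that depend only on the fixed parameters and may change from line to line.

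## 3. What small boxes forget

We first show that the information which survives lies on the walls of a coarse grid. This step combines the partition of Bravyi *et al.* with the dissipation of free energy (Holley, 1971).

Write $\sigma=(s,s')$ for two consecutive states, so that each site carries two *spins*. Parallel updating has the equilibrium measure (Peretto, 1984)

$$\Pi(\sigma)\propto\exp\frac1T\Big[\sum_{ij}\omega_{ij}s_is'_j+\sum_i\theta_i(s_i+s_i')\Big].$$

Indeed, $\Pi(s'|s)$ is the transition probability, and the two marginals of $\Pi$ are equal. This is a ferromagnetic Ising measure. Given any set of other spins, each spin takes either value with probability at least $q=(1+e^{2J/T})^{-1}$.

Fix an initial state $x$, and let $\nu_x$ be the law of $\sigma=(s(t),s(t+1))$. Write $D(Y|Z)$ for the relative entropy of the law of $Y$ given $Z$ under $\nu_x$ with respect to that under $\Pi$, averaged over $\nu_x$. If $D_t$ is the relative entropy of $s(t)$ with respect to equilibrium, the chain rule gives

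$$D_t=D(\nu_x\|\Pi)=D_{t+1}+D(s|s').\tag{1}$$

**Lemma 1.** *If removing a set $S$ of sites leaves mutually uncoupled boxes of side at most $\ell$, then*

$$D(\sigma|\sigma_S)\le e^{C\ell^{d-1}}(D_t-D_{t+1}).$$

*Proof.* Order the boxes, and let $Z_B$ consist of the spins on $S$ and on the boxes before $B$. Then $D(\sigma|\sigma_S)=\sum_BD(\sigma_B|Z_B)$.

Fix $Z_B$, and let $f$ be the density of the conditional law of $\sigma_B$ under $\nu_x$ with respect to that under $\Pi$. As shown in the Appendix,

$$\operatorname{Ent}f\le e^{C\ell^{d-1}}\sum_iE\operatorname{Var}_i\sqrt f,\tag{2}$$

where $\operatorname{Ent}f=E[f\ln f]-Ef\ln Ef$ and $\operatorname{Var}_i$ is the variance over spin $i$ given the others, all under $\Pi(\cdot|Z_B)$.

Both measures generate $s'_B$ from $s_B$ by the same rule. So $f$ depends only on $s_B$, and the spins of $s'_B$ contribute nothing to Eq. (2). Each spin of $s_B$ contributes at most

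$$E\operatorname{Var}(\sqrt f\,|\,s'_B)\le E\operatorname{Ent}(f\,|\,s'_B).$$

Here we used that $\operatorname{Ent}f\ge-2\ln E\sqrt f\ge1-(E\sqrt f)^2$ when $Ef=1$. Absorbing the number of spins into the exponential, we obtain

$$D(\sigma_B|Z_B)\le e^{C\ell^{d-1}}D(s_B|s'_B,Z_B)\le e^{C\ell^{d-1}}D(s_B|s',Z_B).$$

The last step follows by convexity, since the extra conditioning does not change the law of $s_B$ under $\Pi$. Finally, $\sum_BD(s_B|s',Z_B)\le D(s|s')$ by the chain rule, and Eq. (1) applies. ∎

Now give the initial state $X$ any distribution. Since $D_0\le N\ln(1/q)$, there is a time $t<\tau$ at which the average of $D_t-D_{t+1}$ over $X$ is at most $CN/\tau$. We fix this $t$.

Let $\ell_0=(c\ln\tau)^{1/(d-1)}$, with $c\le1$ small enough that Lemma 1 gives $E_XD(\sigma|\sigma_S)\le N/\sqrt\tau$ whenever $\ell\le\ell_0$. We shall use two lengths,

$$r=\lfloor\ell_0^{1/(6d+6)}\rfloor,\qquad \ell=r\lfloor\ell_0/r\rfloor\ge r^{6d+6}.$$

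By adding isolated neurons, which multiplies $N$ by at most $2^d$, we may assume that $\ell$ divides $L$.

A *grid* $S$ consists of the sites having some coordinate in a given run of $R$ consecutive residues modulo $\ell$. It has at most $dRN/\ell$ sites and meets the condition of Lemma 1. Hence, for every grid,

$$I(X;s(\tau))\le I(X;\sigma)\le I(X;\sigma_S)+N/\sqrt\tau,\tag{3}$$

and also

$$E_XD(\nu_X\|\Pi)\le2|S|\ln(1/q)+N/\sqrt\tau\le CN/\ell.\tag{4}$$

Taking $S$ empty instead shows that isolated boxes of side at most $\ell_0$ have forgotten almost everything by time $\tau$. One bit per isolated box therefore yields at most $CN(\ln\tau)^{-d/(d-1)}$ bits.

## 4. Thin memories die out

Equation (3) already gives $I(\tau)\le CN/\ell$. We now use the sign of the synapses to show that a suitable grid carries only $O(1/\ln\ell)$ bits per site.

### 4.1 Many memories, one source of noise

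Take $k=r$ independent copies $X_1,\dots,X_k$ of $X$. We generate configurations $\sigma^1,\dots,\sigma^k$ together, revealing one spin at a time in a common order. The order may depend on what has been revealed so far. When spin $i$ is next, let

$$p_i^a=\nu_{X_a}(\sigma_i=+1\mid\text{the revealed part of }\sigma^a).$$

Draw a fresh uniform number $U_i\in[0,1]$, and set $\sigma_i^a=+1$ exactly when $U_i\le p_i^a$.

For any fixed configuration, its $\nu_{X_a}$-probability given the revealed part of $\sigma^a$ is a martingale. Thus $\sigma^a$ has law $\nu_{X_a}$, given $X_1,\dots,X_k$. Also, the probabilities of the successive outcomes multiply to $\nu_{X_a}(\sigma^a)$. Writing $H_2$ for the binary entropy, we therefore have

$$E\sum_iH_2(p_i^a)=E\,H(\nu_{X_a}).\tag{5}$$

The *type* of spin $i$ is the vector $(\sigma_i^1,\dots,\sigma_i^k)$. A type is *mixed* if its entries are not all equal.

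Tile the lattice with cubes of side $r$. Divide each cube into concentric layers of thickness $R$, numbered $0,1,\dots$ from the outside. Each layer has at most $A=4dRr^{d-1}$ spins. We reveal one cube after another, each layer by layer from the outside. The order within a layer will be chosen in Section 4.3.

The *frontier* of the current cube is the set of revealed spins coupled to an unrevealed spin of that cube. Once layer $j$ is complete, the frontier lies in that cube's layers $j$ and deeper.

### 4.2 New types are rarely born

Call a spin $i$ *exceptional* if either

1. $U_i\le q$ but its type is not all-plus; or
2. it lies beyond layer 0, and receives a mixed type that was absent from the frontier just before it was revealed.

**Lemma 2.** *Averaged over the cubes, the probability that a cube contains an exceptional spin is at most $C/r$.*

The proof sorts the copies. For two copies, comparing entropies in this way underlies the transport proof of the four functions theorem by Gozlan *et al.* (2021). Sorting many sets into a chain is the uncrossing of Lovász (1983).

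*Proof.* Draw integers $g_1,\dots,g_k$ uniformly from $\{1,\dots,G\}$, with $G=r^{2d+1}$, independently of each other and of everything else. Put

$$K=\sum_ag_a,\qquad v_i=\sum_ag_a\mathbf 1[\sigma_i^a=+1].$$

For $b=1,\dots,K$, define a configuration $\eta^b$ by setting $\eta^b_i=+1$ exactly when $v_i\ge b$. Equivalently, $\eta_i^b=+1$ exactly when $U_i\le\hat p_i^b$, where $\hat p_i^b$ is the $b$th largest entry of the list in which each $p_i^a$ appears $g_a$ times.

Since the list has only been reordered,

$$\sum_bH_2(\hat p_i^b)=\sum_ag_aH_2(p_i^a).\tag{6}$$

Likewise, $\sum_b\eta_i^b=\sum_ag_a\sigma_i^a$. For any two spins,

$$\sum_b\mathbf 1[\eta^b_i\ne\eta^b_j]=|v_i-v_j|\le\sum_ag_a\mathbf 1[\sigma_i^a\ne\sigma_j^a].$$

Because the couplings are non-negative, it follows that

$$\sum_b\ln\Pi(\eta^b)\ge\sum_ag_a\ln\Pi(\sigma^a).\tag{7}$$

This is the only use of excitation in Theorem 1.

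Let $\pi_i^b=\Pi(\sigma_i=+1\mid\text{the revealed part of }\eta^b)$, and let $D_2$ be the binary relative entropy. The successive conditional $\Pi$-probabilities of the spins of $\eta^b$ multiply to $\Pi(\eta^b)$, so

$$E\sum_{b,i}D_2(\hat p_i^b\|\pi_i^b)=-E\sum_{b,i}H_2(\hat p_i^b)-E\sum_b\ln\Pi(\eta^b).$$

By Eqs. (5)–(7), this is at most $E\sum_ag_aD(\nu_{X_a}\|\Pi)$. By Eq. (4), that is at most $CkGN/\ell$.

Call spin $i$ *faulty* if $\mathbf 1[U_i\le\hat p_i^b]\ne\mathbf 1[U_i\le\pi_i^b]$ for some $b$. There are at most $2NkG$ pairs $(b,i)$. By the Pinsker and Cauchy–Schwarz inequalities, the expected number of faulty spins is at most

$$E\sum_{b,i}|\hat p_i^b-\pi_i^b|\le CkGN/\sqrt\ell .$$

The average per cube is thus at most $Cr^{3d+2}/\sqrt\ell\le C/r$.

The types are independent of the $g_a$, so two different types receive the same value $v$ with probability at most $1/G$. A cube has $2r^d$ spins, and so contains such a collision with probability at most $2/r$.

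It remains to check that a cube with no fault and no collision has no exceptional spin. If $U_i\le q$, then $U_i\le\pi_i^b$ for every $b$. Hence $v_i=K$, and the type is all-plus.

Next, suppose spin $i$ lies beyond layer 0 and has a mixed type that was absent from the frontier. Its value $v=v_i$ satisfies $0<v<K$ and was also absent from the frontier. The configurations $\eta^v$ and $\eta^{v+1}$ differ only at spins of value $v$, so they agreed on the frontier. The Markov property of $\Pi$ gives $\pi_i^v=\pi_i^{v+1}$. As $i$ is not faulty, $\eta_i^v=\eta_i^{v+1}$, which contradicts $v_i=v$. ∎

In a cube without exceptional spins, therefore, every mixed type found deeper than layer $j$ already occurs in layer $j$.

### 4.3 Thin types soon disappear

Let $\Delta=(2R+1)^d$, which bounds the number of neighbours of a spin. Choose $w=\lfloor c\ln r\rfloor$, with $c$ small enough that

$$\rho\equiv\frac{q^{\Delta w}}{4\Delta w}\ge r^{-1/4}.$$

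Let $M_j$ be the number of mixed types in layer $j$ of a given cube. Call such a type *thin* if it occupies at most $w$ spins of that layer. If $M_j\ge2A/w$, at least $M_j/2$ types are thin.

In that case we begin layer $j+1$ with $\lceil M_j/(4\Delta w)\rceil$ *trials*. In each trial we pick a thin type that has been neither tried nor yet seen in layer $j+1$. We then reveal all the unrevealed spins of layer $j+1$ coupled to spins of this type. A trial reveals at most $\Delta w$ spins, so it disqualifies at most $\Delta w+1\le2\Delta w$ types, and all the trials can be carried out. The rest of the layer is revealed in a fixed order. If $M_j<2A/w$, we make no trials.

A trial *succeeds* if every number $U_i$ drawn in it is at most $q$. Whatever the past, this has probability at least $q^{\Delta w}$. Barring exceptional spins, a success surrounds the chosen type with all-plus spins. The type then leaves the frontier and never reappears in the cube.

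Let $n_j$ be the number of successes, and let $\chi_j$ indicate that layers $0,\dots,j$ contain no exceptional spin. We have shown that

$$\chi_{j+1}M_{j+1}\le\chi_j(M_j-n_j),\qquad E[n_j\mid\text{history up to layer }j]\ge\rho\,(M_j-2A/w).$$

Hence $E[\chi_{j+1}M_{j+1}]\le(1-\rho)E[\chi_jM_j]+2\rho A/w$. At layer $z=\lfloor\sqrt r\rfloor$ this gives

$$E[\chi_zM_z]\le2A/w+Ae^{-\rho z}\le3A/w.\tag{8}$$

### 4.4 Counting the survivors

Consider the $\ell/r$ grids whose runs of residues start at $jr+\lfloor r/2\rfloor$, for $0\le j<\ell/r$. Their walls pass through the middles of cubes. Each cube meets at most a fraction $dr/\ell$ of these grids.

Let $S$ be one of them, and $Q$ a cube that it meets. Then $S\cap Q$ has at most $A$ spins, of which at most $Cr^{d-3/2}$ lie in layers $0,\dots,z$. Let $Y_Q$ be the number of types on $S\cap Q$, and let $\varepsilon_Q$ be the probability that $Q$ contains an exceptional spin. By Eq. (8),

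$$EY_Q\le3A/w+2+Cr^{d-3/2}+A\varepsilon_Q\le CA/w+A\varepsilon_Q .$$

To specify all $k$ configurations on $S\cap Q$, it suffices to give the partition of its spins into types, and then $k$ bits per type. There are at most $A^A$ partitions. Since the $X_a$ are independent,

$$k\,I(X;\sigma_S)\le I(X_1,\dots,X_k;\sigma^1_S,\dots,\sigma^k_S)\le\sum_{Q\text{ meeting }S}\big(A\ln A+k\ln2\;EY_Q\big).$$

Divide by $k=r$, average over the grids, and apply Lemma 2. Some grid then satisfies

$$I(X;\sigma_S)\le\frac{dr}{\ell}\cdot\frac N{r^d}\cdot\frac{CA}{w}\le\frac{CN}{\ell\ln\ell}.$$

Together with Eq. (3), this proves Theorem 1. ∎

## 5. Many wells without inhibition

For the construction we first ignore space. Consider a bipartite graph of *visible* and *hidden* nodes. For a state $u$ of the visible nodes, let $F(u)$ be the least number of edges with disagreeing ends, over all states of the hidden nodes. Write $|u-\xi|$ for the Hamming distance.

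**Lemma 3.** *There are absolute constants $\Delta_0$ and $\delta>0$ such that, for every large multiple $n$ of $1024$, the following exists: a bipartite graph with $2n$ visible nodes and degrees at most $\Delta_0$, and at least $2^{n/2}$ visible patterns $\xi$, each satisfying*

$$F(u)\ge F(\xi)+|u-\xi|\qquad\text{whenever }|u-\xi|\le\delta n.\tag{9}$$

*Proof.* We start from an expander code (Gallager, 1963; Sipser and Spielman, 1996). Put $\kappa=1024$. Take $\kappa/2$ independent uniform partitions of $n$ variables into blocks of size $\kappa$.

Expose the blocks of $m\le n/2$ given variables one at a time. Each choice repeats an earlier block with probability at most $2\kappa m/n$. The probability that some set of $m\le\delta n$ variables has at least $2m$ repeats is therefore at most

$$\sum_{1\le m\le\delta n}(en/m)^m\,2^{\kappa m/2}\,(2\kappa m/n)^{2m},$$

which is less than 1 for small $\delta$. Fix partitions with no such set. Then, of the $\kappa m/2$ incidences between any $m\le\delta n$ variables and their blocks, all but at most $4m$ involve a block containing just one of these variables.

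Give each variable $i$ two visible nodes, $(i,+1)$ and $(i,-1)$. For each block $B$ and each $a\in\{\pm1\}^B$ with $\prod a_i=-1$, add a hidden node joined to $(i,a_i)$ for every $i\in B$. Hidden nodes have degree $\kappa$, and visible ones have degree $\Delta_0=\kappa2^{\kappa-3}$. If $h$ denotes the sum of a hidden node's inputs, then $F=\frac12\sum(\kappa-|h|)$, summed over the hidden nodes.

There are $n/2$ blocks, so at least $2^{n/2}$ vectors $x\in\{\pm1\}^n$ have product $+1$ on every block. Each gives a pattern $\xi(i,\pm1)=\pm x_i$.

In such a pattern, the inputs $y_i=a_ix_i$ to the hidden nodes of a block run over all vectors with an odd number of minus signs. Thus $h\equiv2\pmod4$, and so $|h|\ge2$. For a uniformly chosen hidden node of the block, any four of the $y_i$ are independent. Hence $Eh^2=\kappa$ and $Eh^4\le3\kappa^2$, and Hölder's inequality gives $E|h|\ge\sqrt{\kappa/3}$.

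Now flip at most $\delta n$ visible nodes, belonging to $m$ variables. Each flipped node touches $2^{\kappa-2}$ hidden nodes in each of its blocks. It therefore changes that block's contribution to $F$ by at most $2^{\kappa-2}$.

Suppose $i$ is the only affected variable in a block. Then each hidden node there has at most one flipped input. As $|h|\ge2$, a flipped input changes that node's contribution by exactly $y_i\operatorname{sgn}h$. This quantity is invariant under $y\to-y$, so its mean for either value of $a_i$ equals its overall mean. By symmetry, that mean is $E|h|/\kappa\ge(3\kappa)^{-1/2}$.

Each variable has one or two flipped nodes, so altogether

$$F(u)-F(\xi)\ge2^{\kappa-2}\left[\frac{\kappa/2-4}{\sqrt{3\kappa}}-8\right]m\ge2m\ge|u-\xi|,$$

since $508/\sqrt{3072}>9$. ∎

Distinct patterns are more than $\delta n$ apart. Otherwise Eq. (9) would give each a larger $F$ than the other.

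## 6. Plates and ribbons

Lin *et al.* (2023) make an expander code local by subdividing its edges. We do the same, but give each edge a logarithmic width so that it withstands noise.

### 6.1 Wiring a box

Take a box of large side $\ell$, and put $w=2\lceil\log_2\ell\rceil$. Replace each node $v$ of the graph in Lemma 3 by a *plate*: a rectangle of square lattice with $w\deg(v)$ rows and $w\Delta_0$ columns. Replace each edge by a *ribbon*: a long rectangle with $w$ rows.

The neurons in the first and last columns of a rectangle are its *terminals*. Split the last column of each visible plate into runs of $w$ rows, and join each run, row by row, to the first column of one of its ribbons. Join the last columns of the ribbons to the first columns of the hidden plates in the same way. We call these synapses *joints*. Every synapse has weight $\omega$, and every neuron has at most four neighbours.

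To place the network, let $\lambda=w\lfloor\ell/(8dw)\rfloor$. Divide the cross-section $\{1,\dots,\lambda\}^{d-1}$ into *cells* of $w$ consecutive sites along its first axis. Take $n$ to be the largest multiple of 1024 with $4\Delta_0n\le\lambda^{d-1}/w$, so that

$$wn\ge c\,\ell^{d-1}.\tag{10}$$

There are at least twice as many cells as edges. We can therefore give the visible plates disjoint runs of consecutive cells at one end of the box, and do likewise for the hidden plates further along. Successive columns go in successive slices along the $d$th axis.

The ribbons must now carry out part of a permutation of the cells. We use two standard routing facts.

- Every permutation of a $(d-1)$-dimensional rectangular array is a product of $2d-3$ permutations, each of which moves entries along only one axis (Annexstein and Baumslag, 1990).
- Every permutation of a line of $m$ entries can be performed in $m$ rounds of disjoint adjacent swaps (odd–even transposition sorting; Knuth, 1973).

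With ribbons moving one site per slice, a swap takes $w$ slices along the first axis and one slice along any other. So ribbons of $(2d-3)\lambda+1$ columns suffice, and the whole network takes at most $\ell/2$ slices. At most two neurons share a site. Doubling the $d$th coordinate gives each its own site, with synapses of range at most 3. Unused neurons are left isolated.

Since $w$ is even, the network is bipartite. The class of a neuron is the parity of its slice number (before doubling) plus its row number within its rectangle.

### 6.2 Each rectangle acts as one spin

Put $\beta=\omega/T$, and suppose $6e^{-2\beta}\le1$. Let $P_0$ be the Ising measure of an isolated rectangle, which gives weight $e^{-2\beta}$ to each disagreeing edge. For a state $y$ of its terminals, let $j(y)$ be the number of terminals in the minority.

**Lemma 4.** *Suppose a rectangle has $m\ge2$ rows and between $m$ and $2^m$ columns. Every configuration with terminal state $y$ has at least $j(y)$ disagreeing edges, and*

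$$P_0(y)\le C^me^{-2\beta j(y)},$$

*with $C$ an absolute constant. Each of the two unanimous terminal states has probability at least $4^{-m}$.*

*Proof.* If no column is unanimous, there are at least $m\ge j(y)$ disagreeing edges. Otherwise fix a unanimous column. Each terminal of the opposite sign has a disagreeing edge in its row, between itself and that column. These edges are distinct, which proves the first claim.

The second is a Peierls estimate. The disagreeing edges form a cut, which is a disjoint union of minimal cuts. Discard those that have all the terminals on one side. The remaining union $\Gamma$ is the cut of a configuration with the same terminal state, so $|\Gamma|\ge j(y)$. Flipping one side of a given $\Gamma$ shows that all its edges disagree with probability at most $e^{-2\beta|\Gamma|}$.

A minimal cut $\gamma$ that separates terminals is a dual path between two boundary edges. Either it has an end in the first or last column, or it runs from top to bottom and has at least $m$ edges. There are at most $3^p$ such paths of length $p$ from a given edge. Hence

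$$\sum_\gamma6^{-|\gamma|}\le2m\sum_{p\ge1}2^{-p}+2^m\sum_{p\ge m}2^{-p}=2m+2.$$

Summing over families of minimal cuts gives $P_0(y)\le(6e^{-2\beta})^{j(y)}e^{2m+2}$, which suffices since $j(y)\le m$. The last claim follows from the FKG inequality. ∎

The Gibbs measure $P$ of the whole box is proportional to the product of the measures $P_0$, times $e^{-2\beta}$ for each disagreeing joint. Give each rectangle the majority sign of its terminals, with ties counted as $+1$. Let $u$ list the signs of the visible plates.

Setting every terminal to the sign of its rectangle alters at most $\sum j(y)$ joints. Afterwards, each ribbon between plates of opposite signs has $w$ disagreeing joints. Therefore

$$\sum_{\text{rectangles}}j(y)+\#\{\text{disagreeing joints}\}\ge wF(u).\tag{11}$$

For every $u$, equality is attained by some state with unanimous terminals.

Put $b=\lfloor\delta n/2\rfloor$. Define the *well* of a pattern $\xi$ by $|u-\xi|<b$, and its *rim* by $|u-\xi|=b$. The wells are disjoint. There are $O(wn)$ terminals, so summing over their states and using Lemma 4 with Eqs. (9) and (11) gives

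$$\frac{P(\text{rim})}{P(\text{well})}\le\frac{C^{wn}e^{-2\beta w[F(\xi)+b]}}{C^{-wn}e^{-2\beta wF(\xi)}}\le e^{-3wn},\tag{12}$$

provided $\beta$ exceeds an absolute constant $\beta_0$.

### 6.3 Escape times

We finish with a bottleneck argument, like that used for expander codes by Hong, Guo and Lucas (2024).

Let $V$ and $V'$ be the two classes of the bipartite network. The parallel dynamics contains two interleaved sequences. One is

$$(s_V(0),s_{V'}(0)),\quad(s_V(0),s_{V'}(1)),\quad(s_V(2),s_{V'}(1)),\ \dots,$$

and the other has the classes exchanged. Neurons in one class do not interact, so each step of either sequence can be performed one neuron at a time. Each single update preserves $P$ and changes at most one entry of $u$. A sequence can thus leave a well only by visiting its rim.

Start from $P$ conditioned on a well. After any number of single updates, the probability of being on the rim is at most the ratio in Eq. (12). For $\tau\le e^{wn}$, the probability that either sequence has left by time $\tau+1$ is at most

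$$2(\tau+1)\,\ell^d\,e^{-3wn}\le e^{-wn}.$$

Some initial state in each well does at least as well as this average, and we use it to write that pattern.

The pattern can then be read from $(s_V(\tau),s_{V'}(\tau+1))$ with error probability at most $e^{-wn}$. This pair holds no more information about $s(0)$ than $s(\tau)$ does. By Fano's inequality, the box retains information at least $cn\ge c\,\ell^{d-1}/\ln\ell$.

By Eq. (10), $\tau\le e^{wn}$ holds with $\ell=\lceil(C\ln\tau)^{1/(d-1)}\rceil$, and $\ell\le L$ in the range of Theorem 2. Filling the lattice with $\lfloor L/\ell\rfloor^d$ independent boxes gives $I(\tau)\ge cN/(\ell\ln\ell)$, as required.

If $\beta\le\beta_0$, replace every synapse by $K$ paths of length two through new neurons. Summing these neurons out gives the previous Gibbs measure with coupling $K\operatorname{artanh}(\tanh^2\beta)$, which exceeds $\beta_0$ for a suitable constant $K$. So Eq. (12) still holds. The new network is bipartite and fits on the lattice after a constant dilation, so the escape argument applies as before. This proves Theorem 2. ∎

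## 7. Discussion

On a sheet of neurons, one bit per isolated box stores at most order $N/(\ln\tau)^2$ bits. The best excitatory wiring of bounded range stores order $N/(\ln\tau\ln\ln\tau)$. It still consists of reverberating clusters with identical synapses, but the clusters are long and thin, and protect one another.

The logarithmic loss is a thermal effect. With $w=2$, the construction has $2^{c\ell^{d-1}}$ wells, which by Eqs. (9) and (11) and the first claim of Lemma 4 are separated by energy barriers of order $\ell^{d-1}$. (That claim needs no upper limit on the number of columns.) Yet Theorem 1 allows only $O(\ell^{d-1}/\ln\ell)$ bits to survive a time $\exp(c\ell^{d-1})$. Counting wells and applying the Arrhenius law can therefore overestimate capacity by an unbounded factor.

These results concern orders of growth. The constants in the construction are enormous, and the stimulus must supply an encoded pattern, so we do not propose it as a model of real tissue. Theorem 1 also leaves out two features of some of Johnson's networks: directed synapses, and the unbounded ranges of scale-free embeddings. Direction may matter a great deal, since irreversible cellular automata can preserve a positive density of information (Gács, 2001). We do not know whether purely excitatory directed networks of bounded range can do the same.

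## Appendix: Relaxation of one box

We derive Eq. (2) by the cut-width argument of Berger *et al.* (2005). Let $P=\Pi(\cdot|Z_B)$, a measure on $m\le2\ell^d$ spins. Number the spins in lexicographic order of their sites. The total coupling, divided by $T$, between the first $j$ spins and the rest is at most $W=C\ell^{d-1}$.

For configurations $x$ and $y$, let $z^j$ take its first $j$ spins from $y$ and the others from $x$. Let $\bar z^j$ do the opposite. Then

$$P(x)P(y)\le e^{4W}P(z^j)P(\bar z^j),$$

and $(z^j,\bar z^j)$ determines $(x,y)$. The pairs for which $(z^{j-1},z^j)$ equals a given $(z,z')$ therefore have total probability at most $e^{4W}\min\{P(z),P(z')\}$. Applying Cauchy–Schwarz along the path $z^0,\dots,z^m$ gives, for any function $g$,

$$\operatorname{Var}g\le2m\,e^{4W}\sum_jE\operatorname{Var}_jg .$$

Diaconis and Saloff-Coste (1996, Theorem A.1) show that

$$\operatorname{Ent}f\le\frac{\ln(1/P_*-1)}{1-2P_*}\operatorname{Var}\sqrt f,$$

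where $P_*$ is the smallest probability of a configuration. Here $q^m\le P_*\le1/4$, so the prefactor is at most $2m\ln(1/q)$. Combining the two inequalities gives Eq. (2).
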